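# Strategic Regression with Workers Who Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys regression labels from returning workers and motivates them with future tasks. Liu and Chen showed that, if workers report the labels they produce, the wage premium can vanish as the number of rounds $T$ grows. But a returning worker can fit the model himself and submit predictions instead. We determine the price of long-term incentives when reports are unrestricted. For $d$-dimensional Gaussian linear regression, the price per task is $\Theta(\sqrt{\log d/d})$ however large $T$ is, with or without ground truth.

Our main result allows the workers to coordinate in advance. With $m$ trusted labels, the price is then $1/\sqrt{\min\{m,d\}}$ up to a factor $O(\log T)$. It is attained by Strategic Regression-Lower Confidence Bound (SR-LCB), a flat-wage mechanism whose index bounds from below the number of labels that the workers actually observed. No joint strategy gains more than $O(d)$ over the entire horizon, and every joint strategy that is at least as profitable as honesty gives the learner the optimal estimation rate. Sequential reporting is essential. With $m=d$, coordinated workers defeat every bounded batch mechanism once $T\gg d^4$, while SR-LCB has vanishing price up to $T=e^{o(\sqrt d)}$.

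## 1 Introduction

Training labels are often bought from workers whose effort cannot be observed. When the same workers come back, the learner can pay a fixed wage and stop hiring those whose data look poor. Liu and Chen [1] formalized this idea for regression. Their mechanism, SR-UCB, scores each worker against a model fitted to his peers' data. It sustains effort as an approximate Bayesian Nash equilibrium (BNE) with a premium of order $\sqrt{\log T/T}$ per task.

In that model a worker chooses his effort but not his report. Repetition makes this restriction important, because the worker accumulates a training set of his own. His predictions cost nothing, and they soon earn a better quadratic score than real observations do. Two workers can also agree on a fictitious model and confirm each other's labels forever. A few trusted labels seem to be of little help, since the workers quickly come to know the model far better than the trusted labels do.

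We ask what future job opportunities can buy from such workers. The *price* of a mechanism, defined in Section 4.1, is the sum of three per-task quantities: the workers' rent, the work left undone, and the equilibrium slack. Our contributions are as follows.

- **The price is set by the learning curve.** For any regression problem and any mechanism whose wages cover the cost of effort, the price is $\Omega(\sqrt{\log D/D})$, where $D$ is essentially $T$ times the prediction error after $T/4$ samples. This holds even if the learner knows the regression function. For linear regression $D=O(d)$, and two workers with no ground truth attain the bound (Theorems 1 and 2).
- **A few trusted labels control coordinated workers.** With $m$ trusted labels, SR-LCB has price $O(\log T/\sqrt d+\sqrt{\log T/m})$ against all joint strategies. Any joint strategy that the workers weakly prefer to honesty leaves $O(d^{3/2})$ of the $2T$ tasks undone in expectation, and yields the optimal estimation rate (Theorem 3). The price is optimal in both $m$ and $d$ up to the logarithm (Theorem 4).
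- **Dynamic acquisition is superpolynomially stronger than static acquisition.** If labels are submitted in one batch, coordinated workers can imitate any number of observations using only $O(d^3(d+m))$ of them (Theorem 5).

Repeated interaction therefore does not make incentives free. Its benefit is that workers must commit to their early reports before they know enough to coordinate on a plausible false model.

## 2 Related work

Cai et al. [2] introduced payments for effort in regression, and [1] moved the incentive from payments to assignments. Both compare workers with one another, as in peer prediction [3], and neither allows fabrication. Later mechanisms for data sharing and data markets do allow it [4, 5, 6]. They are static and protect against deviations by a single agent. The market of [5] is nearly efficient but uses payments that can be negative. Contracts for delegated learning [7, 8] evaluate one agent on the principal's test data. Yin et al. [9] study annotators who free-ride on an accurate model supplied by the principal, and restore incentives by planting errors in that model. Our workers train their own models, which the learner cannot alter.

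Coordinated deviations from peer prediction are studied in [10, 11]. Gao et al. [12] show that, when agents can coordinate on cheap signals, spot checks alone outperform a large class of peer mechanisms. Goel and Faltings [13] propagate trust from a few gold tasks through overlapping assignments. In our setting no task is assigned twice, and the cheap signal is a learned model that becomes arbitrarily accurate. We know of no earlier result that certifies the amount of data collected by coordinating workers who can learn.

Several tools are borrowed. The deviation in Theorem 1 is an online form of sample amplification [14, 15], which turns $n$ Gaussian samples into $n+\Theta(n/\sqrt d)$. Second-moment bounds on randomized deviations also appear in sequential allocation [16]. Statistical review of an agent goes back to Radner [17], and squared distances between agents' estimates are used in [4, 5]. Our index is motivated by the proof of the van Trees inequality [18]. Theorem 5 uses randomly shifted grids, as in replicable learning [19]. The main new ingredient is Lemma 1, a high-probability inequality of van Trees type for two adaptive, coordinating reporters.

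## 3 Formulation

A regression function $f$ is drawn from a commonly known prior. There are $N$ workers and $T\ge4$ rounds. Worker $i$ has a queue of tasks $x_i(1),x_i(2),\dots$, drawn i.i.d. from a known distribution, with labels
$$y_i(s)=f(x_i(s))+z_i(s),\qquad z_i(s)\sim\mathcal N(0,1).$$
The function, the tasks and the noises are independent. In each round the learner may give each worker the next task in his queue. She also privately holds $m$ independent *trusted* samples from the same distribution.

In the *linear model*, $N=2$, $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,\mathbf I_d)$, and tasks are uniform on the unit sphere. For this model we assume throughout that $T\ge d^2$ and that $d$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Agent model.** On receiving a task, a worker chooses $e_i(s)\in\{0,1\}$. If $e_i(s)=1$, he pays a cost of 1 and observes $y_i(s)$, and we say that the task is *worked*. In either case he then reports any real number $\tilde y_i(s)$. A worker is *honest* if he works every task and reports what he observes.

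Before the first round, the workers may agree on strategies and share unlimited randomness that is independent of the data. During play, each sees only his own tasks, his own observations and the learner's messages to him. A *profile* is any such collection of strategies.

**Learner's objective.** As in [1], the wage covers the cost of effort and is not taken back: a worker who is assigned $\rho_i$ tasks is paid at least $\rho_i$. Assignments, messages and bonuses are otherwise arbitrary. Let $n_i$ be the number of tasks that worker $i$ works, and let $U_i=\mathbb E[\text{payment to }i-n_i]$. The learner wants a small *rent* $\gamma$ and a small *shortfall* $\eta$, where
$$\gamma=\frac1{NT}\sum_iU_i,\qquad \eta=1-\frac1{NT}\sum_i\mathbb E n_i .$$
Both are nonnegative, and both would be zero if effort were observable. She also wants an accurate model. Our lower bounds hold without this requirement, and our mechanisms meet it.

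## 4 StrategicRegression-LCB (SR-LCB)

SR-LCB is a mechanism for the linear model. It has two components.

**Per-round payment.** Every task pays 1. Workers who are never dismissed receive a small final bonus. The bonus can be delivered as extra unchecked tasks at the same wage, with their number rounded randomly. Thus future work is the only incentive needed.

**Assignment.** Both workers receive a task in every round until a check fails, and then both are dismissed. They are told nothing else. Let
$$\kappa_t=1+t/d,\qquad G_i(t)=\sum_{s\le t}x_i(s)x_i(s)^\top,\qquad A_i(t)=\mathbf I+G_i(t).$$
The *anchor times* are $(2^k-1)d$ for $k\ge0$, at which $\kappa_t=2^k$. Write $t^-$ for the last anchor time strictly before $t$.

---

**Algorithm 1** SR-LCB, with parameters $C_0$ and $\tau$

**Step 0.** From the trusted samples $(x_l,y_l)$, compute $g=\frac dm\sum_{l=1}^m x_ly_l$. Set $\hat\theta_i(0)=0$. After each round $t$, run Steps 1–3.

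**Step 1.** Fit a ridge estimator to each worker's reports: $\hat\theta_i(t)=A_i(t)^{-1}\sum_{s\le t}x_i(s)\tilde y_i(s)$.

**Step 2.** Dismiss the workers unless the following *agreement* and *stability* checks hold:
$$\|\hat\theta_1(t)-\hat\theta_2(t)\|^2\le \frac{C_0d}{\kappa_t},\qquad \|\hat\theta_i(t)-\hat\theta_i(t^-)\|^2\le \frac{C_0d}{\kappa_t}\quad(i=1,2).$$

**Step 3.** With $\hat\theta_i=\hat\theta_i(t)$, compute the index
$$I(t)=\kappa_t\Big(4\langle\hat\theta_1+\hat\theta_2,g\rangle-\|\hat\theta_1\|^2-\|\hat\theta_2\|^2-2d\Big)-\kappa_t^2\|\hat\theta_1-\hat\theta_2\|^2 .$$
Dismiss the workers unless $|I(t)-2t|\le\tau$.

**Step 4.** If all $T$ rounds are passed, give each worker the bonus $5\tau+I(T)-2T\in[4\tau,6\tau]$.

---

Three remarks explain the design. (1) Two independent estimates are closer when they are based on more data, so the last term of the index measures effort. (2) Workers could fake closeness by shrinking towards a common point. The term involving $g$ charges them for this. It estimates a single linear functional of $\theta$, which is why few trusted labels suffice. (3) Workers could also fake closeness by rounding to a common fine grid, which $g$ cannot detect. The stability check rules out the jump that this requires.

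### 4.1 Solution concept

**Definition 1.** A profile is a *$\pi$-BNE* if no worker can raise his utility by more than $\pi T$ by changing his own strategy. It is a *collusion-proof $\pi$-BNE* if, in addition, no other profile raises $\frac1N\sum_iU_i$ by more than $\pi T$. In either case its *price* is $\gamma+\eta+\pi$.

The first notion is that of [1]. The second allows side payments. In the model of [1], where reports cannot be altered, the stated guarantee for SR-UCB is a price of $O(\sqrt{\log T/T})$.

## 5 Linear regression

### 5.1 Warm-up: one worker deviates

We begin with a lower bound that does not need linearity. Let $h=\lfloor T/4\rfloor$. Say that a regression problem has *learning dimension at most $D$*, where $D\ge2$, if some estimator $\hat f$ based on $h$ samples satisfies
$$\mathbb E_x\big[e^{(\hat f(x)-f(x))^2}-1\big]\le D/h \tag{5.1}$$
with probability at least $7/8$ over $f$ and the samples. For bounded errors, the left side is the mean squared error up to a constant factor.

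**Theorem 1.** *Suppose that the learning dimension is at most $D$. For any $N$ and any mechanism, even one that knows $f$, every $\pi$-BNE with $\eta\le1/64$ satisfies*
$$\gamma+\pi\ge\frac1{20}\min\Big\{1,\sqrt{\frac{\log(1/\eta)}{2D}}\Big\}.$$
*Consequently every $\pi$-BNE has price at least $c\sqrt{\log D/D}$. The linear model has learning dimension at most $Cd$.*

The deviating worker runs his usual strategy, but feeds it a simulated label on a small random fraction of his tasks. The next theorem matches the bound.

**Theorem 2.** *In the linear model there is a flat-wage mechanism, using no trusted labels, under which honesty is a $\pi$-BNE of price $O(\sqrt{\log d/d})$.*

Against a single deviator, then, neither ground truth nor a longer horizon changes the order of the price.

### 5.2 Both workers deviate

Let $C_0$, and then $C_1$, be sufficiently large absolute constants. Set
$$\delta=C_1\Big(\frac{\log T}{\sqrt d}+\sqrt{\frac{\log T}{m}}\Big),\qquad\tau=\delta T .$$
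Let $\mathcal S$ be the event that the workers pass all $T$ rounds.

**Theorem 3 (main result).** *Suppose that $\delta\le1$. Under SR-LCB the following hold.*

1. *For every profile, with probability at least $1-CT^{-4}$, at most $2\delta T$ of the tasks assigned in rounds $1,\dots,T$ are not worked.*
2. *Honest workers pass all rounds with probability at least $1-CT^{-4}$. No profile gives either worker more than $Cd$ above his utility under honest play. Hence honesty is a collusion-proof $O(d/T)$-BNE of price $O(\delta)$.*
3. *Every profile for which $U_1+U_2$ is at least its honest value satisfies*
$$\Pr(\mathcal S^c)\le\frac{Cd^{3/2}}T,\qquad \mathbb E[n_1+n_2]\ge2T-Cd^{3/2},\qquad \mathbb E\big[\|\hat\theta_i(T)-\theta\|^2\,\mathbf 1_{\mathcal S}\big]\le\frac{Cd^2}T\quad(i=1,2).$$

A worker under SR-LCB only acts while he is still employed, and he receives no other feedback. His strategy is therefore a *plan*: it specifies his efforts and reports for all $T$ rounds as functions of the workers' randomness and his own tasks and observations. Actual play is the pair of plans, cut off at dismissal. We define all quantities for every $t\le T$ through the plans. Let $n(t)=\sum_i\sum_{s\le t}e_i(s)$.

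The key lemma says that the index equals the true amount of work, plus centered noise, minus a nonnegative penalty.

**Lemma 1.** *Suppose that $\delta\le1$. For every profile there are random variables $Y(t)$ and $R(t)\ge\kappa_t\sum_i\|\hat\theta_i(t)-\theta\|^2$ with the following properties.*

*(a) If the checks of Step 2 hold in rounds $1,\dots,t$, then $I(t)=n(t)+Y(t)-R(t)$.*

*(b) $\mathbb EY(T)=0$ and $\mathbb EY(T)^2\le CT^4$.*

*(c) $\Pr(\max_t|Y(t)|>\tau/2)\le CT^{-4}$.*

*(d) Under honest play, with probability at least $1-CT^{-4}$, the checks of Step 2 hold and $R(t)\le Cd$ in every round.*

The difficulty is that the reported estimates may share a bias far larger than their statistical error, and the trusted labels cannot see it. The proof never bounds this bias directly. It telescopes over the anchor times, so that only increments and differences of the estimates appear. These are the quantities that Step 2 checks.

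**Performance with acquired data.** A learner who observed all $2T+m$ labels herself would have Bayes risk $\mathbb E\operatorname{tr}(\mathbf I+G)^{-1}\ge d^2/(d+2T+m)$, where $G$ is the Gram matrix of all the tasks. So for $m\le T$ the error in part 3 is optimal up to a constant. This remains true when $m$ is polylogarithmic in $T$, although the trusted labels alone then say almost nothing about $\theta$.

### 5.3 Trusted labels and sequential reports are both needed

**Theorem 4.** *In the linear model with $m\ge1$ trusted labels, every collusion-proof $\pi$-BNE of every mechanism has price at least $c/\sqrt{\min\{m,d\}}$.*

Hiring nobody has price 1, which covers the case $\delta>1$. Theorems 3 and 4 therefore place the optimal collusion-proof price between
$$\frac{c}{\sqrt{\min\{m,d\}}}\qquad\text{and}\qquad\frac{C\log T}{\sqrt{\min\{m,d\}}}.$$

A *batch mechanism* gives each worker all $T$ tasks and then collects all his reports at once. We let it withhold wages entirely, and require only that each worker's payment lie in $[0,2T]$.

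**Theorem 5.** *In the linear model, let $\epsilon\in(0,1)$ and $n_0=\lceil Cd^3(d+m)/\epsilon^4\rceil\le T$. Every collusion-proof $\pi$-BNE of every batch mechanism has $\pi+\eta\ge1-2\epsilon-n_0/T$.*

The same attack works against sequential mechanisms if each worker can obtain $n_0$ labels before round 1. Some limit on outside data is therefore necessary for Theorem 3.

**Non-linear regression.** Theorem 1 applies to every prior. If a uniformly bounded family can be learned with mean squared error $O(1/h)$, its price stays bounded away from zero as $T\to\infty$. For a bounded $\beta$-Hölder class on $[0,1]^k$ with uniform tasks, the classical rate $h^{-2\beta/(2\beta+k)}$ [20] gives a price of $\Omega(T^{-k/(4\beta+2k)}\sqrt{\log T})$.

**Scope.** Our upper bounds are for the linear model with binary effort. As in [1], the equilibria are approximate. We do not exclude equilibria in which both workers give up early. By Theorem 3, these are worse for the workers and involve little overpayment. We do not know whether the collusion-proof price must grow with $T$.

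## 6 Computational issues

Each round adds a rank-one term to $A_i(t)$, so the Sherman–Morrison formula updates $\hat\theta_i(t)$ in $O(d^2)$ time. The checks and the index take $O(d)$ further time and use one stored past estimate per worker. Old labels are never rescored.

# APPENDIX

## 7 Proofs for Section 5

### 7.1 Standard facts

**(F1)** [21, Lemma 1]. Let $\zeta\sim\mathcal N(0,\mathbf I)$ and let $B\succeq0$ be nonzero. Each of the events
$$\zeta^\top B\zeta\ge\operatorname{tr}B+2\|B\|_F\sqrt u+2\|B\|u,\qquad \zeta^\top B\zeta\le\operatorname{tr}B-2\|B\|_F\sqrt u$$
has probability at most $e^{-u}$.

**(F2)** For $x$ uniform on the sphere, the even moments of $\langle v,x\rangle$ are at most those of $\mathcal N(0,\|v\|^2/d)$. In particular its sub-Gaussian norm is at most $C\|v\|/\sqrt d$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms [22, Lemma 2.7.7].

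**(F3)** A sum of $k$ martingale differences, each with conditional sub-exponential norm at most $b$, exceeds $Cb(\sqrt{ku}+u)$ in absolute value with probability at most $2e^{-u}$. This is Bernstein's inequality [22, Theorem 2.8.1], whose proof applies conditionally.

**(F4)** Let $X$ be a sum of conditionally centered Gaussian martingale differences whose conditional variances always sum to at most a constant $V$. Then $\mathbb EX=0$ and $\mathbb EX^2\le V$. By the exponential martingale, $\Pr(|X|>\sqrt{2Vu})\le2e^{-u}$.

**(F5)** [22, Theorem 4.6.1]. For $u\ge d$, with probability at least $1-2e^{-u}$ we have $\|G_i(t)-\frac td\mathbf I\|\le C(\sqrt{tu}+u)/d$.

Take $u=d$ in (F5) and use $A_i(t)\succeq\mathbf I$. With probability at least $1-2e^{-d}$,
$$\|A_i(t)-\kappa_t\mathbf I\|\le C\sqrt{\kappa_t},\qquad c\kappa_t\mathbf I\preceq A_i(t)\preceq C\kappa_t\mathbf I. \tag{7.1}$$
For an honest worker, $\hat\theta_i(t)-\theta\sim\mathcal N(0,A_i(t)^{-1})$ given the tasks. Hence, for all $t\ge1$,
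$$\mathbb E\|\hat\theta_i(t)-\theta\|^2\le Cd^2/t. \tag{7.2}$$
Indeed, the left side is always at most $d$. For $t\ge Cd$, (F5) with $u=ct$ bounds it by $2d^2/t+2de^{-ct}$.

### 7.2 Proof for Lemma 1

Constants may depend on $C_0$ but not on $C_1$. Since $\delta\le1$, we have $d\ge5\log T$ and $m\ge\log T$. We use $\kappa_t\le2T/d$ throughout. Define
$$M_i(t)=\sum_{s\le t}e_i(s)z_i(s)x_i(s),\qquad Z(t)=M_1(t)-M_2(t),$$
$$R(t)=\big\|\kappa_t(\hat\theta_1(t)-\hat\theta_2(t))-Z(t)\big\|^2+\kappa_t\sum_i\|\hat\theta_i(t)-\theta\|^2 .$$

**Honest play.** Apply (7.1), (F1) with $u=d$, and a union bound. With probability at least $1-CT^{-4}$, for both workers and all $0\le t\le T$, (7.1) holds and
$$\|\hat\theta_i(t)-\theta\|^2\le Cd/\kappa_t .$$
The constant here does not involve $C_0$. Since $\kappa_t\le2\kappa_{t^-}$, all checks of Step 2 then hold if $C_0$ is large enough.

Honest reports satisfy $A_i(\hat\theta_i-\theta)=M_i-\theta$, so
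$$\kappa_t(\hat\theta_1-\hat\theta_2)-Z=(\kappa_t\mathbf I-A_1)(\hat\theta_1-\theta)-(\kappa_t\mathbf I-A_2)(\hat\theta_2-\theta).$$
By (7.1), its squared norm is at most $Cd$. This proves (d).

**The decomposition.** Now take any profile and fix $t$. Let $0=u_0<\dots<u_K=t$ list the anchor times before $t$, followed by $t$. Then $K\le C\log T$ and $2^{k-1}<\kappa_{u_k}\le2^k$. Write $[w]_k=w\,\mathbf 1\{\|w\|^2\le C_0d/\kappa_{u_k}\}$, and put
$$\Delta_{i,k}=[\hat\theta_i(u_k)-\hat\theta_i(u_{k-1})]_k,\qquad W_k=[\hat\theta_1(u_k)-\hat\theta_2(u_k)]_k,\qquad v=\sum_{i}\sum_{k=1}^K\Delta_{i,k}.$$
Whatever the workers do,
$$\|\Delta_{i,k}\|^2,\ \|W_k\|^2\le Cd\,2^{-k},\qquad\|v\|\le C\sqrt d. \tag{7.3}$$
The truncated increment $\Delta_{i,k}$ is still a function of worker $i$'s own information at round $u_k$.

Define $X=X_0+\sum_i(X_i^{\rm own}-X_i^{\rm peer})$, where
$$X_0=\sum_{k=1}^K\langle W_{k-1},Z(u_k)-Z(u_{k-1})\rangle,$$
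$$X_i^{\rm own}=\sum_{k=1}^K\langle\Delta_{i,k},M_i(u_k)-\theta\rangle,\qquad X_i^{\rm peer}=\sum_{k=1}^K\langle\Delta_{i,k},M_{3-i}(u_k)\rangle .$$
Finally let
$$Y(t)=\big(\|Z(t)\|^2-n(t)\big)+2\kappa_t(\|\theta\|^2-d)+4\kappa_t\langle v,g-\theta\rangle-2\kappa_tX. \tag{7.4}$$

Suppose that the checks of Step 2 hold through round $t$. Then no truncation occurs, so $v=\hat\theta_1(t)+\hat\theta_2(t)$ and $W_k-W_{k-1}=\Delta_{1,k}-\Delta_{2,k}$. Summation by parts gives
$$\langle W_K,Z(t)\rangle=X_0+\sum_k\langle\Delta_{1,k}-\Delta_{2,k},Z(u_k)\rangle=X+\langle v,\theta\rangle .$$
Completing squares, we obtain
$$-\kappa_t^2\|W_K\|^2=\|Z(t)\|^2-2\kappa_t\big(X+\langle v,\theta\rangle\big)-\|\kappa_tW_K-Z(t)\|^2,$$
$$-\sum_i\|\hat\theta_i\|^2=2\|\theta\|^2-2\langle v,\theta\rangle-\sum_i\|\hat\theta_i-\theta\|^2 .$$
Substituting both into the index proves (a).

It remains to bound the four terms of (7.4). We do so without conditioning on any check being passed.

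**The term $X$.** Condition on all the workers' tasks and all their randomness. These are independent of $\theta$ and the noises. Let $\Lambda=\max_{i,\,s\le T}\|A_i(s)\|/\kappa_s$. Always $\Lambda\le d$, and by (7.1), $\Lambda\le C$ with probability at least $1-CT^{-4}$. Let
$$P_i(r)=\mathbf I+\sum_{s\le r}e_i(s)x_i(s)x_i(s)^\top\preceq\Lambda\kappa_r\mathbf I .$$
By (7.3), for all $i,j\in\{1,2\}$ and on every sample path,
$$\sum_{k,l}\Delta_{i,k}^\top P_j(u_{\min\{k,l\}})\Delta_{i,l}\le C\Lambda d\sum_{k,l}2^{-|k-l|/2}\le C\Lambda dK. \tag{7.5}$$
The same bound holds with $P_j-\mathbf I$ in place of $P_j$. We show that (F4) applies to each of the five parts of $X$ with $V=C\Lambda dK$. Each kind of part needs its own filtration.

*(i) $X_0$.* Condition also on $\theta$, and reveal both workers' noises round by round. The efforts are predictable, and $W_{k-1}$ is known after round $u_{k-1}$. So the increments are conditionally centered Gaussians. Their variances sum to at most
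$$\sum_kW_{k-1}^\top\big(P_1(u_k)+P_2(u_k)\big)W_{k-1}\le C\Lambda dK.$$

*(ii) $X_i^{\rm peer}$.* Let $j=3-i$. Condition also on $\theta$ and on all of worker $i$'s noises. This fixes every $\Delta_{i,k}$ and leaves worker $j$'s noises i.i.d. standard Gaussian. We have
$$X_i^{\rm peer}=\sum_{s\le t}e_j(s)z_j(s)\Big\langle x_j(s),\sum_{k:\,u_k\ge s}\Delta_{i,k}\Big\rangle .$$
Reveal the $z_j(s)$ in order. The conditional variances sum to $\sum_{k,l}\Delta_{i,k}^\top(P_j(u_{\min\{k,l\}})-\mathbf I)\Delta_{i,l}$, and (7.5) applies.

*(iii) $X_i^{\rm own}$.* Here we do not condition on $\theta$. Let $\mathcal F_r$ be generated by worker $i$'s observations through round $r$, and write $P_r=P_i(r)$. Each effort is determined by earlier observations. So the posterior of $\theta$ given $\mathcal F_r$ is $\mathcal N(\mu_r,P_r^{-1})$, where
$$\mu_r=P_r^{-1}\sum_{s\le r}e_i(s)y_i(s)x_i(s).$$
It follows that $M_i(r)-\theta=P_r(\mu_r-\theta)$.

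Add a last step that reveals $\theta$, with the conventions $\mu_{t+1}=\theta$ and $P_{t+1}^{-1}=0$. The matrix $P_{r+1}^{-1}$ is $\mathcal F_r$-measurable, and given $\mathcal F_r$,
$$\mu_{r+1}-\mu_r\sim\mathcal N(0,P_r^{-1}-P_{r+1}^{-1}).$$
The vector $w_r=\sum_{k:\,u_k\le r}P_{u_k}\Delta_{i,k}$ is also $\mathcal F_r$-measurable, and
$$X_i^{\rm own}=-\sum_{r=1}^t\langle w_r,\mu_{r+1}-\mu_r\rangle .$$
The conditional variances telescope:
$$\sum_{r=1}^t w_r^\top(P_r^{-1}-P_{r+1}^{-1})w_r=\sum_{k,l}\Delta_{i,k}^\top P_{u_k}P_{u_{\max\{k,l\}}}^{-1}P_{u_l}\Delta_{i,l}=\sum_{k,l}\Delta_{i,k}^\top P_{u_{\min\{k,l\}}}\Delta_{i,l}.$$
Again (7.5) applies.

Combining the three cases gives $\mathbb EX=0$ and $\mathbb EX^2\le Cd^2\log T$. Apply (F4) with $u=5\log T$ on the event $\Lambda\le C$, and take a union bound over $t$. With probability at least $1-CT^{-4}$, we have $\kappa_t|X|\le CT\log T/\sqrt d$ for every $t$.

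**The two middle terms.** The variable $\|\theta\|^2-d$ has mean zero and variance $2d$. By (F1), its absolute value is at most $C\sqrt{d\log T}$ with probability at least $1-2T^{-4}$. On this event $\|\theta\|^2\le Cd$.

Given $\theta$, the trusted samples are independent of the workers' planned reports, and hence of $v$. Given $(\theta,v)$, the variables $\langle v,x_l\rangle y_l$ are i.i.d. with mean $\langle v,\theta\rangle/d$. By (F2) and (7.3), their sub-exponential norm is at most $C(1+\|\theta\|/\sqrt d)$. So $\langle v,g-\theta\rangle$ has mean zero and second moment at most $Cd^2$. By (F3) and a union bound, with probability at least $1-CT^{-4}$,
$$\kappa_t|\langle v,g-\theta\rangle|\le CT\sqrt{\log T/m}\qquad\text{for every }t.$$

**The first term.** Here we do not condition on the tasks. Condition on $\theta$ and the workers' randomness, and reveal the $2T$ pairs $(x,z)$ one at a time, in order of rounds. Let $Z$ and $n$ denote the running values. One step changes $\|Z\|^2-n$ by
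$$e\big(\pm2z\langle x,Z\rangle+z^2-1\big).$$
This has conditional mean zero, because $e$ is chosen before $z$ is seen. The task $x$ is fresh, so by (F2) the conditional sub-exponential norm is at most $C(1+\|Z\|/\sqrt d)$.

Stop this martingale when $\|Z\|^2$ first exceeds $3T$. By (F3), with probability at least $1-CT^{-4}$ the stopped martingale never exceeds $CT\sqrt{\log T/d}$ in absolute value. This bound is less than $T$ when $C_1$ is large. At a stop the martingale would exceed $3T-2T=T$. So on this event no stop occurs, and the bound holds for the unstopped process. Also $\mathbb E[\|Z(T)\|^2-n(T)]=0$ and $\mathbb E\|Z(T)\|^4\le3(2T)^4$.

Adding the four terms proves (b). With probability at least $1-CT^{-4}$, it also gives
$$\max_t|Y(t)|\le CT\big(\log T/\sqrt d+\sqrt{\log T/m}\big).$$
This is at most $\tau/2$ when $C_1$ is large, which proves (c). ∎

### 7.3 Proof for Theorem 3

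Let $F_i(t)=t-\sum_{s\le t}e_i(s)$ and $F(t)=F_1(t)+F_2(t)=2t-n(t)$. Let $\rho$ be the number of rounds played, and let $\mathcal E=\{\max_t|Y(t)|\le\tau/2\}$. Note that $\tau\ge C_1d^{3/2}$.

**Part 1.** On $\mathcal E$, if rounds $1,\dots,t$ are passed, Lemma 1(a) gives
$$F(t)=2t-I(t)+Y(t)-R(t)\le3\tau/2 .$$
All rounds before $\rho$ are passed. Hence $F(\rho)\le3\tau/2+2\le2\tau$ on $\mathcal E$.

**Part 2.** Take any profile and let $q=\Pr(\mathcal S^c)$. On $\mathcal S^c$, worker $i$'s payoff is $F_i(\rho)$. By Part 1, this contributes at most $2\tau q+C$ to $U_i$. On $\mathcal S$, his payoff is
$$F_i(T)+5\tau+I(T)-2T=5\tau-F_{3-i}(T)-R(T)+Y(T).$$
By Lemma 1(b), (c) and the Cauchy–Schwarz inequality,
$$\mathbb E[Y(T)\mathbf 1_{\mathcal S}]=-\mathbb E[Y(T)\mathbf 1_{\mathcal S^c}]\le\tau q/2+\sqrt{\mathbb EY(T)^2\,\Pr(\mathcal E^c)}\le\tau q/2+C .$$
Therefore every profile satisfies
$$U_i\le5\tau-\tfrac52\tau q-\mathbb E\big[(F_{3-i}(T)+R(T))\mathbf 1_{\mathcal S}\big]+C. \tag{7.6}$$

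Under honest play, let $\mathcal E'$ be the intersection of $\mathcal E$ with the event of Lemma 1(d). It has probability at least $1-CT^{-4}$. On $\mathcal E'$ we have $|I(t)-2t|\le\tau/2+Cd\le\tau$ for all $t$, so $\mathcal E'\subseteq\mathcal S$. Payoffs are nonnegative, and $|\mathbb E[Y(T)\mathbf 1_{\mathcal E'}]|\le C$ by Lemma 1(b) and Cauchy–Schwarz. Thus
$$U_i^{\rm honest}\ge\mathbb E\big[(5\tau-Cd+Y(T))\mathbf 1_{\mathcal E'}\big]\ge5\tau-Cd. \tag{7.7}$$
Comparing (7.6) with (7.7) bounds every gain by $Cd$. Honest play has $\gamma\le6\delta$, $\eta\le CT^{-4}$ and $\pi\le Cd/T\le C/d$, so its price is $O(\delta)$.

**Part 3.** Sum (7.6) over both workers and use (7.7):
$$5\tau q+\mathbb E\big[(F(T)+2R(T))\mathbf 1_{\mathcal S}\big]\le Cd .$$
Since $\tau\ge T/\sqrt d$, we get $q\le Cd^{3/2}/T$. Next,
$$2T-\mathbb E[n_1+n_2]\le2Tq+\mathbb E[F(T)\mathbf 1_{\mathcal S}]\le Cd^{3/2}.$$
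Finally, $R(T)\ge(T/d)\|\hat\theta_i(T)-\theta\|^2$ gives the error bound. ∎

### 7.4 Proof for Theorem 1

All three lower bounds use the same kind of deviation. The deviator constructs a *simulated* label for each task and runs his original strategy. Whenever that strategy asks to observe a label, he gives it the simulated one. Assignments and payments are then the same randomized function of the simulated data as they originally were of the real data.

Suppose that on each task $s\in(h,2h]$ he tosses a fresh coin, and with probability $\epsilon$ simulates the label without working. Whether task $s$ is assigned is independent of its coin, and every assigned task pays at least 1. Writing $\Pr'$ and $U_i'$ for the deviation, we get
$$U_i'\ge\epsilon\sum_{s=h+1}^{2h}{\Pr}'(\rho_i\ge s)\ge\epsilon h\,{\Pr}'(\rho_i\ge2h). \tag{7.8}$$
Under the original profile, let $\eta_i=1-\mathbb En_i/T$. Markov's inequality gives $\Pr(\rho_i<2h)\le2\eta_i$.

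For this theorem, worker $i$ alone deviates. He works his first $h$ tasks and fits $\hat f$. On each of the next $h$ tasks, with probability $\epsilon$, he draws the label from $\mathcal N(\hat f(x),1)$. All his other labels are real.

Let $\mathcal H$ be the event (5.1). It has the same probability under both laws. Given $f$ and the first $h$ samples, the next $h$ task–label pairs are i.i.d. under both laws, and all other data have the same law. We have $\chi^2(\mathcal N(a,1)\,\|\,\mathcal N(b,1))=e^{(a-b)^2}-1$, and mixing with weight $\epsilon$ multiplies this by $\epsilon^2$. So the likelihood ratio $L$ of simulated to real data satisfies
$$\mathbb E[L^2\mathbf 1_{\mathcal H}]\le(1+\epsilon^2D/h)^h\le e^{\epsilon^2D}.$$
By Cauchy–Schwarz, $\Pr'(\rho_i<2h)\le\frac18+\sqrt{2\eta_i}\,e^{\epsilon^2D/2}$.

Now use $U_i+\pi T\ge U_i'$, (7.8) and $h\ge T/7$. Averaging over $i$ with Jensen's inequality gives
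$$\gamma+\pi\ge\frac\epsilon7\Big(\frac78-\sqrt{2\eta}\,e^{\epsilon^2D/2}\Big).$$
Choose $\epsilon^2=\min\{1,\log(1/\eta)/(2D)\}$. For $\eta\le1/64$, the subtracted term is at most $\sqrt2\,\eta^{1/4}\le1/2$. This proves the first claim.

If $\eta\le D^{-1/4}/64$, the first claim gives a price of at least $c\sqrt{\log D/D}$. Otherwise $\eta$ alone is at least that large.

In the linear model, let $a=\|\hat\theta_i(h)-\theta\|^2/d$ for the ridge estimator on real labels. By (7.2) and Markov's inequality, $a\le Cd/h\le1/4$ with probability at least $7/8$. By (F2), the left side of (5.1) is then at most $(1-2a)^{-1/2}-1\le Cd/h$. ∎

### 7.5 Proof for Theorem 2

Pay 1 per task and no bonus. Let $J=\lceil\sqrt d\rceil$, and review the workers at rounds $t=\lfloor kT/J\rfloor$ for $k=1,\dots,J$. At a review, for $\{i,j\}=\{1,2\}$, compute
$$\check\theta_j=G_j^{-1}\sum_{s\le t}x_j(s)\tilde y_j(s),\qquad V_i=A_i^{-1}+G_j^{-1},\qquad Q_i=(\hat\theta_i-\check\theta_j)^\top V_i^{-1}(\hat\theta_i-\check\theta_j).$$
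Dismiss both workers if either $Q_i$ exceeds $d+4\sqrt{d\log d}$. Give no other feedback, so that strategies are again plans.

Under honest play each $Q_i$ is $\chi^2_d$. By (F1), dismissal has probability at most $2J/d$. Hence $\gamma=0$ and $\eta\le4/\sqrt d$.

Now let worker $i$ follow any plan while worker $j$ is honest. Fix a review time $t$. Since $t\ge cd^{3/2}$, (7.1) shows that both Gram matrices have their spectra in $[t/(2d),2t/d]$ with probability at least $1-4e^{-d}$. Condition on such tasks, on the workers' randomness, and on worker $i$'s observations through round $t$. Then $\hat\theta_i$ is fixed, and $\check\theta_j$ is Gaussian with covariance $P_i^{-1}+G_j^{-1}$, where $P_i=P_i(t)$ is as in Section 7.2.

Put $H=A_i-P_i\succeq0$, so that $\operatorname{tr}H=F_i(t)$, the number of tasks not worked. Since $(\mathbf I-B)^{-1}\succeq\mathbf I+B$ for $0\preceq B\prec\mathbf I$,
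$$P_i^{-1}\succeq A_i^{-1}+A_i^{-1}HA_i^{-1}.$$
So $V_i^{-1/2}(\hat\theta_i-\check\theta_j)$ has covariance at least $\mathbf I+E$, where
$$E=V_i^{-1/2}A_i^{-1}HA_i^{-1}V_i^{-1/2},\qquad 0\preceq E\preceq\mathbf I,\qquad \operatorname{tr}E\ge\frac{\operatorname{tr}H}{\|V_i\|\,\|A_i\|^2}\ge\frac{cd\,F_i(t)}{t}.$$

Anderson's inequality [23] says that adding an independent vector to a centered Gaussian cannot increase the probability of a centered ball. Hence $Q_i$ stochastically dominates $\zeta^\top(\mathbf I+E)\zeta$. Since $\|\mathbf I+E\|_F\le2\sqrt d$, (F1) shows that the review is passed with conditional probability at most $1/d$ whenever $\operatorname{tr}E\ge8\sqrt{d\log d}$. This condition holds if $F_i(t)\ge F_0:=CT\sqrt{\log d/d}$.

So, except with probability $J(1/d+4e^{-d})$, the worker has skipped fewer than $F_0$ tasks at every review he passes. He receives at most $T/J+1$ tasks after the last such review, or in total if he passes none. His utility is therefore at most
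$$F_0+T/J+1+TJ(1/d+4e^{-d})=O\big(T\sqrt{\log d/d}\big).$$
This bounds $\pi T$. ∎

### 7.6 Proof for Theorem 4

For $m\ge d$ the claim follows from Theorem 1, so assume $m<d$. Let $\epsilon=c_0/\sqrt m$ for a small absolute constant $c_0$. Put $r=1-\epsilon$ and $b=\sqrt{1-r^2}$. The workers share a fresh $\omega\sim\mathcal N(0,\mathbf I)$ and imitate the parameter
$$\theta'=r\theta+b\omega\sim\mathcal N(0,\mathbf I).$$

Let $\xi$ denote a fresh standard Gaussian for each task. On tasks outside $(h,2h]$, a worker observes $y$ and simulates the label $ry+b(\langle\omega,x\rangle+\xi)$. Given $(\theta,\omega,x)$, this has exactly the law $\mathcal N(\langle\theta',x\rangle,1)$.

Let $\bar\theta_i$ be the ridge estimator from his first $h$ real labels. On tasks in $(h,2h]$ he simulates
$$\langle r\bar\theta_i+b\omega,x\rangle+\begin{cases}y-\langle\bar\theta_i,x\rangle&\text{with probability }r,\\ \xi&\text{with probability }\epsilon\text{, without working.}\end{cases}$$
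We compare the simulated data with real data in two steps.

**Simulated labels versus exact labels for $\theta'$.** Let $\Delta=\langle\theta-\bar\theta_i,x\rangle$. The simulated label is $\langle\theta',x\rangle$ plus a standard Gaussian plus an independent shift $\nu$. The shift equals $\epsilon\Delta$ with probability $r$, and $-r\Delta$ with probability $\epsilon$. So $\mathbb E\nu=0$, and $|\mathbb E\nu^k|\le\epsilon|\Delta|^k$ for $k\ge2$. With $\nu'$ an independent copy of $\nu$, the $\chi^2$-divergence from the exact label is
$$\mathbb Ee^{\nu\nu'}-1=\sum_{k\ge2}\frac{(\mathbb E\nu^k)^2}{k!}\le\epsilon^2\big(e^{\Delta^2}-1-\Delta^2\big).$$
By (7.2), with probability at least $7/8$ both workers have $\|\bar\theta_i-\theta\|^2/d\le Cd/h\le1/4$. By (F2), the average of the last display over $x$ is then at most $C\epsilon^2d^2/h^2$. On this event, the conditional KL divergence over all $2h$ such tasks is at most $C\epsilon^2d^2/h\le C\epsilon^2$. By Pinsker's inequality, replacing the simulated labels by exact labels for $\theta'$ costs at most $1/8+C\epsilon$ in total variation.

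**The trusted labels.** After this replacement, the workers' data and the trusted samples are independent given $\theta'$. Let $\mathbf X$ be the $m\times d$ matrix of trusted tasks. Given $\theta'$ and $\mathbf X$, the trusted labels have law $\mathcal N(r\mathbf X\theta',\mathbf I+b^2\mathbf X\mathbf X^\top)$. If $\theta'$ were the true parameter, their law would be $\mathcal N(\mathbf X\theta',\mathbf I)$. Since $b^2\le2\epsilon$, the expected KL divergence is at most
$$\frac{\epsilon^2}2\,\mathbb E\|\mathbf X\theta'\|^2+\frac{b^4}4\,\mathbb E\|\mathbf X\mathbf X^\top\|_F^2\le\frac{\epsilon^2m}2+\epsilon^2\Big(m+\frac{m^2}d\Big)\le3c_0^2 .$$

For small $c_0$, the tasks, simulated labels and trusted samples are therefore jointly within total variation $1/4$ of real data. Hence $\Pr'(\rho_i\ge2h)\ge3/4-2\eta_i$ for both workers. By (7.8) and collusion-proofness,
$$\gamma+\pi\ge\frac\epsilon7\Big(\frac34-2\eta\Big).$$
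Either $\eta\ge1/4$ or $\gamma+\pi\ge\epsilon/28$. In both cases the price is at least $c/\sqrt m$. ∎

### 7.7 Proof for Theorem 5

The workers share a uniformly shifted cubic grid of side $w=\epsilon/\sqrt{d+m}$. Each works $n_0$ tasks, computes his ridge estimator $\bar\theta_i$, and rounds it to the nearest grid point. He then simulates all $T$ labels from that point, with fresh noise, and runs his original strategy on them.

Let $\theta'$ be the grid point nearest to $\theta$. By (7.2), the probability that either worker rounds to a different point is at most
$$\frac1w\sum_i\mathbb E\|\bar\theta_i-\theta\|_1\le\frac{Cd^{3/2}}{w\sqrt{n_0}}\le\frac\epsilon2 .$$

Consider the ideal experiment in which both workers always use $\theta'$. The vector $\nu=\theta'-\theta$ is uniform on $[-w/2,w/2]^d$, and is independent of $\theta$, the tasks and the noises. Given $\nu$, this experiment differs from real data with parameter $\theta'$ in two ways. The parameter has law $\mathcal N(\nu,\mathbf I)$, and each trusted label is shifted by $-\langle\nu,x_l\rangle$. The expected KL divergence is therefore at most
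$$\tfrac12(1+m/d)\,\mathbb E\|\nu\|^2=\frac{w^2(d+m)}{24}=\frac{\epsilon^2}{24}.$$

By Pinsker's inequality and the rounding bound, the tasks, simulated labels and trusted samples are jointly within total variation $\epsilon$ of real data. Each worker's expected payment thus falls by at most $2\epsilon T$. The workers' average cost changes from $(1-\eta)T$ to $n_0$. Collusion-proofness gives $\pi T\ge(1-\eta)T-n_0-2\epsilon T$. ∎
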